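# How Many Rounds of Planning Does Apprenticeship Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Apprenticeship Learning (AL) one seeks a policy whose feature expectations match those of an expert, usually by calling a planner on a sequence of rewards. Zahavy et al. (2020) identified the classical AL algorithm with the Frank-Wolfe method. With $k$ features and discount $\gamma$, its error after $T$ iterations is $O(D/\sqrt T)$, where $D=\sqrt k/(1-\gamma)$. They suggested that smoothing the set of feature expectations should give faster rates. We determine how much can be gained by any scheme that makes $Q$ simultaneous planning calls per iteration. For $A$ actions, $\gamma\ge1/2$, $Q\ge 2T^4$ and $k\gtrsim T^3\ln Q$, the optimal error is, up to universal constants,
$$D\cdot\min\left\{\frac1{\sqrt T},\ \frac1{T^{3/2}}\sqrt{\frac{\ln A}{(1-\gamma)\ln Q}}\right\}.$$
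Thus plain Frank-Wolfe cannot be beaten until the number of iterations is about the square root of the horizon, and from then on the best rate is $T^{-3/2}$. The main contribution is the lower bound. Its construction also gives an $\Omega(\epsilon^{-2})$ lower bound for parallel convex optimization on the $\ell_1$ ball, improving the $\Omega(\epsilon^{-2/3})$ bound of Diakonikolas and Guzmán (2019).

## 1 Introduction

Planning in a Markov decision process (MDP) requires a reward, and good behavior is often easier to demonstrate than to encode as one. In the AL framework of Abbeel and Ng (2004), the unknown reward is linear in $k$ known features. A policy that matches the feature expectations $\Phi_E$ of an expert then matches the expert's value under every such reward. The projection algorithm of Abbeel and Ng and the multiplicative weights algorithm of Syed and Schapire (2008) use the MDP in the same way. They choose a reward, ask a planner for an optimal policy, repeat, and finally mix the policies they received.

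Zahavy et al. (2020) showed that the projection algorithm is the Frank-Wolfe (FW) method on the polytope of feature expectations. It therefore reaches error $\epsilon$ in $O(k/((1-\gamma)^2\epsilon^2))$ iterations. With away steps they obtained a linear rate, governed by the facial distance of the polytope. They proposed two further directions: speeding up the method by optimizing over a nearby strongly convex set, and controlling the facial distance through the parameters of the MDP.

When the planner is a black box, the natural way to smooth the polytope is to perturb the reward at random and average the answers. These calls do not depend on each other, so they form a single iteration. Dubois-Taine et al. (2022) showed that this accelerates FW, giving a distance of order $1/T$ up to logarithms and problem-dependent constants. We ask how far such acceleration can go, in terms of the parameters of the MDP alone.

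We give **lower and upper bounds that match up to a universal constant**. With many features and polynomially many calls per iteration, the number of iterations is of order
$$\min\left\{\frac{k}{(1-\gamma)^2\epsilon^2},\ \frac1{1-\gamma}\left(\frac{k\ln A}{\epsilon^2\ln Q}\right)^{1/3}\right\}.$$
The lower bound allows randomized algorithms and arbitrary rewards. It holds when the expert is deterministic and $\Phi_E$ is known exactly.

The closest earlier work concerns parallel minimization of convex functions in dimension $d$. Nemirovski (1994) hid random vectors in a staircase of affine functions, so that one vector is revealed per round. This gives $\Omega(\epsilon^{-2})$ rounds in high dimension (Balkanski and Singer 2018; Diakonikolas and Guzmán 2019). Bubeck et al. (2019) extended the range of this bound with a "wall" function that masks long queries. They also gave an algorithm with $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds, without a matching lower bound. Diakonikolas and Guzmán (2024) replaced the dimension in randomized smoothing by a mean width, and obtained $\tilde O(1/\epsilon)$ rounds for functions with polynomially many linear pieces.

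These lower bounds do not transfer to AL, for two reasons.

First, a planner accepts rewards of any length, so a wall is needed, and an MDP can only build a low one. We show that the Gaussian width of its polytope is at most $D\sqrt{\ln A/(1-\gamma)}$. Such a wall protects only a short staircase. We therefore connect many short staircases in series, so that the last vector of each one unlocks the next. Chains of this general kind appear in lower bounds for smooth optimization (Nesterov 2004) and for ball oracles (Carmon et al. 2020).

Second, features lie in a cube. A reward supported on one coordinate can then read a bit of a hidden sign vector, and no wall is high enough to mask it. The same failure of concentration left the $\ell_1$ case as the largest gap in Diakonikolas and Guzmán (2019). We replace each hidden vector by a choice among noisy copies of it, with the *number* of copies drawn at random. The value of this choice concentrates for every reward, including sparse ones.

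## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 Apprenticeship learning with a planner

The MDP has finitely many states, $A\ge2$ actions, a discount $\gamma\in[1/2,1)$, an initial distribution and features $\phi(s)\in[0,1]^k$. The feature expectations of a policy are $\Phi(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t)$. A mixed policy $\psi$ is a distribution over deterministic policies, and $\Phi(\psi)$ is the corresponding average. The vectors $\Phi(\psi)$ form a polytope $\mathcal K$, which contains $\Phi_E$. Put
$$D=\frac{\sqrt k}{1-\gamma},\qquad \Lambda=\frac{\ln A}{1-\gamma},\qquad R(T,Q)=\min\left\{\frac1{\sqrt T},\ \frac1{T^{3/2}}\sqrt{\frac{\Lambda}{\ln(2QT)}}\right\}.$$
The diameter of $\mathcal K$ is at most $D$, and $\Lambda>1$.

**Definition 1 (Planner).** Given $w\in\mathbb R^k$, the planner finds the deterministic policy $\pi_w$ that is optimal for the reward $w\cdot\phi$, breaking ties in favor of the lowest-numbered action. It reports $\Phi(\pi_w)$.

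**Definition 2 ($(T,Q)$-algorithm).** A $(T,Q)$-algorithm is given $k,A,\gamma,\Phi_E$ and may be randomized. In each of $T$ rounds it submits at most $Q$ rewards to the planner and then sees the reports. It outputs a mixture $\psi$ of the policies that the planner found. Its error is $\|\Phi(\psi)-\Phi_E\|$.

Computation between rounds is unrestricted. We count the initial policy of an algorithm as one planning call. The projection, max-margin, multiplicative weights and away-step algorithms are then all $(T,1)$-algorithms.

Our hard MDPs are *labelled trees*. Every trajectory enters an absorbing leaf at the same time $H$. A leaf has a label $z\in[-1,1]^k$ and features $(\mathbf 1+z)/2$, and all other states have features $\mathbf 1/2$. If $Z(\pi)$ is the expected label reached by $\pi$, then
$$\Phi(\pi)=\frac{\mathbf 1+\gamma^HZ(\pi)}{2(1-\gamma)}.\tag{1}$$
We will also use $\ln(1/\gamma)\le2(1-\gamma)$, which holds because $\gamma\ge1/2$.

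### 2.2 The Frank-Wolfe method

**Theorem 1** (Jaggi 2013; Zahavy et al. 2020). *FW with line search, applied to $\frac12\|x-\Phi_E\|^2$ on $\mathcal K$, is a $(T,1)$-algorithm with error at most $CD/\sqrt T$.*

**Remark.** When $\Lambda$ is large, little can be saved in the total number $n$ of calls. This follows from the usual sparsity argument (Jaggi 2013). For $n\le k/4$, take a deterministic tree of depth $\lceil\log_A2n\rceil$. Label it with $2n$ orthogonal Hadamard vectors, padded with zeros, of squared norm at least $k/2$. Let the expert be uniform over these labels. A mixture of $n$ deterministic policies misses $n$ labels, so by (1) its error is at least $cD\,n^{-1/2-2/\Lambda}$. A substantial reduction in iterations thus requires many calls per iteration.

### 2.3 Sums of random signs

We use three standard facts. Let $y\in\{\pm1\}^k$ have independent coordinates.

- By Hoeffding's inequality, $\Pr(|(y-\mathbb Ey)\cdot b|>x\|b\|)\le2e^{-x^2/2}$.
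- The expected maximum of $M$ variables, each distributed as $(y-\mathbb Ey)\cdot b$, is at most $\sqrt{2\ln M}\,\|b\|$.
- If changing coordinate $i$ changes $g(y)$ by at most $\Delta_i$, then $\Pr(|g-\mathbb Eg|>x)\le2\exp(-2x^2/\sum_i\Delta_i^2)$ (McDiarmid 1989).

For an integer $r\ge1$ define the norm
$$N(w)=\min_{a+b=w}\left(\|a\|_1+\sqrt r\,\|b\|\right).$$
It satisfies $\|w\|\le N(w)\le\min\{\|w\|_1,\sqrt r\|w\|\}$.

**Theorem 2** (Montgomery-Smith 1990). *There is a universal $\kappa\ge1$ such that, for all $k,r,w$ and uniform $y\in\{\pm1\}^k$,*
$$\Pr\big(y\cdot w\ge N(w)/\kappa\big)\ge\kappa^{-1}e^{-\kappa r}.$$

**Lemma 3.** *Let $v_i$ be at most $2T$ independent uniform vectors in $\{\pm1\}^k$, and let $b_i$ be real numbers. With probability at least $1-16T^2/k$, there is a $u$ with $v_i\cdot u=b_i$ for all $i$ and $\|u\|^2\le\frac2k\sum_ib_i^2$.*

*Proof.* The Gram matrix $\Gamma$ satisfies $\mathbb E\|\Gamma-kI\|_F^2\le4T^2k$. By Markov's inequality, $\Gamma\succeq\frac k2I$ with the stated probability. The vector $u=\sum_i(\Gamma^{-1}b)_iv_i$ then has the required inner products, and $\|u\|^2=b^\top\Gamma^{-1}b$. ∎

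## 3 A lower bound for AL

**Theorem 4.** *Let $A\ge2$, $\gamma\in[1/2,1)$, $T,Q\ge1$ and $k\ge CT^3\ln(2QT)$. For every $(T,Q)$-algorithm there are an MDP and a deterministic expert such that, with probability at least $9/10$,*
$$\|\Phi(\psi)-\Phi_E\|\ge c\,D\,R(T,Q).$$
*The MDP can be taken to have $k^{O(1)}A^{O(1/(1-\gamma))}$ states.*

### 3.1 Menus

A *menu* is a finite ordered list of vectors in $[-1,1]^k$, called items. An *option* is a finitely supported distribution over menus. The *value* of an option at $w$ is $\mathbb E\max_{z\in\text{menu}}w\cdot z$. This is what an agent earns if it commits to the option, sees the menu, and then picks an item. We need two kinds of options.

The **wall** draws $M_0=\lceil\kappa e^{\kappa r}\rceil$ independent uniform sign vectors and lists them together with their negatives. Its menus have $2M_0\le e^{3\kappa r}$ items. Its value $W$ satisfies
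$$\frac{N(w)}{2\kappa}\le W(w)\le3\kappa\sqrt r\,\|w\|.\tag{2}$$
For the lower bound, the best item always has nonnegative value, and by Theorem 2 it has value at least $N(w)/\kappa$ with probability at least $1-1/e$. The upper bound is the bound on expected maxima.

For $v\in\{\pm1\}^k$, let $\mu_v$ be the law of $v$ after each coordinate is flipped independently with probability $1/3$. Its mean is $v/3$. The **noisy option** of $v$ draws $h$ uniformly from $\{0,\dots,r-1\}$ and lists $3^h$ independent samples from $\mu_v$. Let $G(v,w)$ be its value, and let $\bar G(w)$ be the average of $G(v,w)$ over uniform $v$.

**Lemma 5.** *For all $v$ and $w$,*
$$v\cdot w/3\le G(v,w)\le v\cdot w/3+2N(w).\tag{3}$$
*In particular, $0\le\bar G(w)\le2N(w)$. For fixed $w$, uniform $v$ and any $\delta>0$, with probability at least $1-4e^{-r\delta^2/4}$,*
$$|G(v,w)-\bar G(w)|\le\delta N(w)\quad\text{and}\quad|v\cdot w|\le(1+\delta)N(w).\tag{4}$$

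*Proof.* Assume $w\ne0$, write $N=N(w)$, and let $w=a+b$ attain the minimum defining $N$. Let $g_h(v)$ be the expected maximum of $y\cdot w$ over $3^h$ independent samples $y\sim\mu_v$. Then $g_h$ is nondecreasing in $h$, $g_0(v)=v\cdot w/3$, and $G(v,w)=\frac1r\sum_{h<r}g_h(v)$. Treating $a$ and $b$ separately gives
$$g_r(v)-g_0(v)\le\tfrac43\|a\|_1+\sqrt{2r\ln3}\,\|b\|\le2N.\tag{5}$$
This proves (3).

Now let $v'$ differ from $v$ in coordinate $i$ only. We bound $|G(v,w)-G(v',w)|$ in two ways. Negating coordinate $i$ of every sample turns $\mu_v$ into $\mu_{v'}$, so the difference is at most $2|w_i|$.

For the second bound, note that $\mu_{v'}/\mu_v$ lies in $[1/2,2]$. Fix $\tau$, and let $p$ and $p'$ be the probabilities of $y\cdot w\le\tau$ under $\mu_v$ and $\mu_{v'}$. Then $p'\le2p$ and $p'\le(1+p)/2$. We claim that $(p')^3\le p$. For $p\le1/3$ this follows from $8p^3\le p$. On $[1/3,1]$ the convex function $((1+p)/2)^3-p$ is nonpositive at both endpoints, and hence throughout.

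By the claim, the maximum of $3^{h+1}$ samples under $\mu_{v'}$ stochastically dominates the maximum of $3^h$ samples under $\mu_v$. Hence $g_h(v)\le g_{h+1}(v')$. Averaging over $h$ makes the sum telescope, and (5) gives
$$G(v,w)-G(v',w)\le\frac{g_r(v')-g_0(v')}{r}\le\frac{2N}r.$$
The same holds with $v$ and $v'$ exchanged.

Coordinate $i$ therefore changes $G$ by at most $\Delta_i=2\min\{|w_i|,N/r\}$. We have $\min\{|w_i|,N/r\}^2\le2\frac Nr|a_i|+2b_i^2$ and $\|b\|\le N/\sqrt r$, so
$$\sum_i\Delta_i^2\le\frac{8N}r\left(\|a\|_1+\sqrt r\|b\|\right)=\frac{8N^2}r.$$
By McDiarmid's inequality, the first part of (4) fails with probability at most $2e^{-r\delta^2/4}$.

Finally, $|v\cdot a|\le N$, and Hoeffding's inequality gives $|v\cdot b|\le\delta\sqrt r\|b\|\le\delta N$ except with probability $2e^{-r\delta^2/2}$. This gives the second part. ∎

### 3.2 The hard MDP

Set
$$L=\ln(160QT^2),\qquad r=\lceil\min\{\Lambda,T^2L\}\rceil,\qquad\delta=2\sqrt{L/r},$$
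$$m=\lceil1/\delta\rceil,\qquad B=\lceil T/m\rceil,\qquad n=Bm,\qquad\eta=\frac1{20\kappa m\delta}.$$
There will be $B$ staircases of length $m$. Since $r\le2T^2L$, we have $m\le T$. It follows that $T\le n<2T$ and $B+1\le3T/m$, and hence
$$\frac{\eta}{B+1}\ge\frac{\sqrt{r/L}}{120\kappa T}.\tag{6}$$
Also $m\delta\ge1$, so $\eta\le1/20$.

Draw $v_0,\dots,v_n$ independently and uniformly from $\{\pm1\}^k$. There are $B+1$ *blocks*, numbered $0,\dots,B$. The first option of every block is the wall. The remaining options follow in order of their indices.

- For $0\le j<B$ and $1\le l\le m$, block $j$ contains option $i=jm+l$. It is the noisy option of $v_i$, with every item $y$ replaced by
$$\eta\,(y-\lambda_lv_{jm}/3),\qquad\text{where }\lambda_l=2-l/m.$$
- Block $B$ contains option $n+1$, whose only menu is the single item $-\eta v_n/3$.

These items have entries of absolute value at most $1/12$. Writing $q_j(w)=-v_{jm}\cdot w/3$, the values of the options are
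$$V_{jm+l}(w)=\eta\big(G(v_{jm+l},w)+\lambda_lq_j(w)\big),\qquad V_{n+1}(w)=\eta\,q_B(w).\tag{7}$$

The MDP starts at the root of a uniformly random block. The agent selects an option by descending an $A$-ary tree of depth $d=\lceil3\kappa r/\ln A\rceil$. Its last move leads to a random state that records a menu drawn from that option. It then selects an item by descending a second tree of depth $d$, and the item is the label of the leaf.

A block has $m+1\le e^r$ options, and a menu has at most $e^{3\kappa r}$ items, so the trees are large enough. We list options and items in the lexicographic order of the actions, repeating the last one to fill the tree. The planner then takes the first best option in each block and the first best item in each menu.

This is a labelled tree with $H=2d$. Since $r\le2\Lambda$,
$$\gamma^H\ge\gamma^2e^{-12\kappa r/\Lambda}\ge e^{-24\kappa}/4.\tag{8}$$

**The expert** takes the last option in every block and the first item in every menu. As $\lambda_m=1$, its expected label telescopes:
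$$Z_E=\frac{\eta}{3(B+1)}\Big(\sum_{j<B}(v_{(j+1)m}-v_{jm})-v_n\Big)=-\frac{\eta\,v_0}{3(B+1)}.\tag{9}$$
In particular, $\Phi_E$ reveals nothing about $v_1,\dots,v_n$.

### 3.3 Each round reveals one vector

**Lemma 6.** *Let $1\le t\le T$ and $w\ne0$. Suppose that (4) holds for each of $v_t,\dots,v_n$. Then every option $i>t$ is worse than some other option of its block by at least $\eta\delta N(w)$.*

*Proof.* Let $j$ be the block of option $i$, and write $N=N(w)$ and $q=q_j(w)$.

Suppose first that $q\le3m\delta N$. If $i\le n$, then $G(v_i,w)\le(2+\delta)N\le3m\delta N$. Since $1\le\lambda_l\le2$, equation (7) gives $V_i(w)\le9\eta m\delta N$. The same bound holds for $i=n+1$. By (2), $W(w)\ge10\eta m\delta N$, so the wall is better by the required amount.

Suppose next that $q>3m\delta N$. Then $|v_{jm}\cdot w|>(1+\delta)N$, so the hypothesis forces $jm<t$. Since $t<i$, option $t$ is an earlier option of the same block. By (7) and (4),
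$$V_t(w)-V_i(w)\ge\eta\,(q/m-2\delta N)\ge\eta\delta N.\qquad∎$$

**Lemma 7.** *With probability at least $19/20$, no policy found by the planner during the $T$ rounds takes option $n+1$.*

*Proof.* Fix the random bits of the algorithm. Let $P_t$ be the planner that ignores all options with index greater than $t$. Its report is a function of $w$ and $v_0,\dots,v_t$.

Consider the run in which round $t$ is answered by $P_t$. By (9) and induction, the rewards submitted in round $t$ of this run are functions of $v_0,\dots,v_{t-1}$. They are therefore independent of $v_t,\dots,v_n$.

Apply Lemma 5 to each reward of round $t$ and each $v_i$ with $i\ge t$, for every $t$. The total failure probability is at most
$$T\cdot Q\cdot2T\cdot4e^{-L}=1/20.$$
If no failure occurs, Lemma 6 shows that the true planner agrees with $P_t$ on every nonzero reward of round $t$. On $w=0$ both take the wall in every block. By induction over the rounds, the true run coincides with this run. No $P_t$ with $t\le T$ takes option $n+1$. ∎

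### 3.4 Proof of Theorem 4

We construct a reward under which the expert is better than every policy that avoids option $n+1$. By Lemma 3, with probability at least $19/20$ there is a $u$ with
$$v_0\cdot u=-3,\qquad v_{jm+l}\cdot u=-3\lambda_l\quad(0\le j<B,\ 1\le l\le m),\qquad\|u\|\le12\sqrt{T/k}.$$
Since $\lambda_m=1$, we have $q_j(u)=1$ for all $j$. By (3) and (7), every option $i\le n$ has
$$V_i(u)\le2\eta N(u)\le\sqrt r\|u\|.$$
Together with (2), this shows that every policy avoiding option $n+1$ satisfies $u\cdot Z(\pi)\le3\kappa\sqrt r\|u\|$. So does every mixture of such policies. In contrast, (9) gives $u\cdot Z_E=\eta/(B+1)$.

By Lemma 7 and (6), with probability at least $9/10$,
$$\|Z(\psi)-Z_E\|\ge\frac{\eta}{(B+1)\|u\|}-3\kappa\sqrt r\ge\sqrt r\left(\frac{\sqrt{k/L}}{1440\kappa T^{3/2}}-3\kappa\right).\tag{10}$$
Since $L\le8\ln(2QT)$, the assumption on $k$ makes the right side at least $c\sqrt{kr/L}\,T^{-3/2}$. By the definition of $r$, this is at least $c\sqrt k\,R(T,Q)$. Equations (1) and (8) give the claimed error. The probability is over the $v_i$ and the random bits of the algorithm, so some fixed choice of the $v_i$ attains it.

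It remains to reduce the number of states. The value of a menu is bounded by 1 on the $\ell_1$ unit ball and is 1-Lipschitz in $\ell_1$. That ball has a $\frac1{3k}$-net of size at most $(7k)^k$. By Hoeffding's inequality and a union bound, each option has a sample of $Ck^4$ menus whose uniform distribution has two properties:

- its value is within $\|w\|_1/k$ of the original value, for all $w$;
- the mean of its first item is within $1/k$ of the original mean in every coordinate.

Replace each option by such a sample, chosen as a fixed function of that option. For options other than the wall, translate all items so that the mean of the first item is restored. The items remain in $[-1,1]^k$, equation (9) is unchanged, and option $i$ depends on the same vectors as before.

Each value moves by at most $2\|w\|/\sqrt k$. The margin in Lemma 6 is at least $\|w\|/(20\kappa T)$, which exceeds $4\|w\|/\sqrt k$ by the assumption on $k$. So Lemma 7 still holds, and (10) holds with $4\kappa$ in place of $3\kappa$. The number of states is $O(Tk^4A^{2d})=k^{O(1)}A^{O(1/(1-\gamma))}$. ∎

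## 4 A matching rate of convergence for AL

**Theorem 8.** *If $Q\ge2T^4$, there is a $(T,Q)$-algorithm whose expected error is at most $C\,D\,R(T,Q)$ on every MDP, for every $k$.*

Theorem 1 covers the first term in $R$, so we treat the second. We smooth with Gaussian noise (Duchi, Bartlett, and Wainwright 2012) and reuse samples through importance weights (Bubeck et al. 2019; Carmon et al. 2023). We accelerate by searching along the current residual, an idea that goes back to Nemirovski (1982). Using a regret bound to control an averaged gradient is close to Cutkosky, Mehta, and Orabona (2023). The combination below loses no logarithmic factor and produces a mixed policy.

### 4.1 The Gaussian width of the polytope

Let $\xi\sim\mathcal N(0,I_k)$, and let $\omega=\mathbb E\max_{x\in\mathcal K}\xi\cdot x$. This quantity is invariant under translations of $\mathcal K$.

**Lemma 9.** $\omega\le D\sqrt\Lambda$.

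*Proof.* Let $\bar\phi=\phi-\mathbf 1/2$, so that $\|\bar\phi\|^2\le k/4$. Let $\nu_t$ be the law of $s_t$ under uniformly random actions. Under any policy, the law of $s_t$ is at most $A^t\nu_t$, as in Kearns, Mansour, and Ng (1999). For $\lambda>0$, Jensen's inequality gives
$$\max_\pi\mathbb E_\pi[\xi\cdot\bar\phi(s_t)]\le\frac1\lambda\ln\left(A^t\,\mathbb E_{s\sim\nu_t}e^{\lambda\xi\cdot\bar\phi(s)}\right).$$
By Jensen's inequality again, the expectation of the right side over $\xi$ is at most $t\ln A/\lambda+\lambda k/8$. The infimum over $\lambda$ is $\sqrt{kt\ln A/2}$. Now sum over $t$ with weights $\gamma^t$. By Cauchy-Schwarz, $\sum_t\gamma^t\sqrt t\le(1-\gamma)^{-3/2}$. ∎

### 4.2 Frank-Wolfe with parallel planning

Define
$$a(w)=\Phi(\pi_w)-\Phi_E,\qquad f(w)=w\cdot a(w)=\max_{x\in\mathcal K}w\cdot(x-\Phi_E),\qquad F(w)=\mathbb Ef(w+\xi).$$
Then $\|a(w)\|\le D$ and $F(0)=\omega$. Also $F\ge0$, because $\Phi_E\in\mathcal K$. The function $F$ is convex, and $\mathbb E\,a(w+\xi)$ is a subgradient of $F$ at $w$.

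Set
$$\rho=\tfrac18\sqrt{\ln Q},\qquad J=\lceil\sqrt T\rceil,\qquad M=\Big\lfloor\frac Q{J+1}\Big\rfloor,$$
$$V=e^{4\rho^2},\qquad\Delta=(J+2)\rho,\qquad\theta=\frac{\Delta}{D\sqrt{VM}}.$$

> **Algorithm 1: Frank-Wolfe with parallel planning**
>
> Let $w_0=0$. For $t=1,\dots,T$:
>
> 1. Let $e_t=x_{t-1}/\|x_{t-1}\|$, or $e_t=0$ if $t=1$ or $x_{t-1}=0$. Define the centers $w_{t-1}-j\rho e_t$ for $j=0,\dots,J$. Let $U_t$ be the set of points within distance $\rho$ of the segment that they span.
> 2. Draw independent standard Gaussians $\xi_1,\dots,\xi_M$. In one round, call the planner on every center plus every $\xi_i$.
> 3. Let $p_1=w_{t-1}$. For $i=1,\dots,M$, let $o_i$ be the center nearest to $p_i$, let $b_i=p_i-o_i$, and set
> $$a_i=a(o_i+\xi_i),\qquad\beta_i=e^{b_i\cdot\xi_i-\|b_i\|^2/2},\qquad p_{i+1}=\mathrm{Proj}_{U_t}(p_i-\theta\beta_ia_i).$$
> 4. Set $w_t=\frac1M\sum_{i\le M}p_i$ and $y_t=\sum_i\beta_ia_i\big/\sum_i\beta_i$.
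> 5. **Line search:** let $x_t$ be the point of least norm in $[x_{t-1},y_t]$, with $x_1=y_1$.
>
> Return the mixed policy $\psi$ whose weights are those accumulated in $x_T$.

Each $x_t$ is a convex combination of reported vectors $a(w)$, so $\Phi(\psi)-\Phi_E=x_T$. The set $U_t$ is convex and has diameter at most $\Delta$. Put
$$\sigma_t=\|y_t\|+J\max\{y_t\cdot e_t,0\},\qquad\text{so that}\qquad\rho\sigma_t=\max_{p\in U_t}y_t\cdot(w_{t-1}-p).$$
The next two lemmas show that the $\sigma_t$ have a small sum, and that a small sum makes the line search converge quickly.

**Lemma 10.** $\rho\,\mathbb E\sigma_t\le\mathbb E[F(w_{t-1})-F(w_t)]+2\Delta D\sqrt{V/M}$.

*Proof.* Condition on the earlier rounds. The vector $b_i$ is determined by $\xi_1,\dots,\xi_{i-1}$, and $\|b_i\|\le2\rho$. The weight $\beta_i$ is the density of $\mathcal N(b_i,I)$ with respect to $\mathcal N(0,I)$, evaluated at $\xi_i$. Hence, given $\xi_1,\dots,\xi_{i-1}$,
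$$\mathbb E\beta_i=1,\qquad\mathbb E\beta_i^2\le V,\qquad\mathbb E\beta_ia_i=\mathbb E_\xi\,a(p_i+\xi)\in\partial F(p_i).$$

Let $\tilde y=\frac1M\sum_i\beta_ia_i$. For $p\in U_t$,
$$\tilde y\cdot(w_{t-1}-p)=\frac1M\sum_i\beta_ia_i\cdot(w_{t-1}-p_i)+\frac1M\sum_i\beta_ia_i\cdot(p_i-p).$$
The first term does not depend on $p$. By convexity of $F$, its expectation is at most $F(w_{t-1})-\mathbb EF(w_t)$.

For the second term, sum the inequalities $\|p_{i+1}-p\|^2\le\|p_i-\theta\beta_ia_i-p\|^2$ over $i$. This bounds the term, for all $p\in U_t$ at once, by
$$\frac{\Delta^2}{2\theta M}+\frac{\theta D^2}{2M}\sum_i\beta_i^2.$$
The expectation of this bound is at most $\Delta D\sqrt{V/M}$.

Finally, $\tilde y=\bar\beta y_t$ with $\bar\beta=\frac1M\sum_i\beta_i$. The variables $\beta_i-1$ are martingale differences, so
$$\mathbb E\|y_t-\tilde y\|\le D\,\mathbb E|\bar\beta-1|\le D\sqrt{V/M}.$$
Replacing $\tilde y$ by $y_t$ therefore costs at most another $\Delta D\sqrt{V/M}$. ∎

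**Lemma 11.** $\|x_T\|\le6T^{-3/2}\sum_t\sigma_t$.

*Proof.* Let $S=\frac2T\sum_t\sigma_t$. Call $t$ good if $\sigma_t\le S$. At least $T/2$ indices are good, and for each of them $\|y_t\|\le S$ and $y_t\cdot e_t\le S/\sqrt T$. We must show that $\|x_T\|\le3S/\sqrt T$, so we may assume $\|x_T\|>2S/\sqrt T$.

The norms $\|x_t\|$ are nonincreasing, and they are at most $S$ from the first good index on. Let $t$ be a later good index, and write $x=x_{t-1}$. By our assumption, $y_t\cdot x\le\|x\|^2/2$. The step $\alpha=\|x\|^2/(2S^2)$ lies in $[0,1]$, so
$$\|x_t\|^2\le\|(1-\alpha)x+\alpha y_t\|^2\le(1-\alpha)\|x\|^2+\alpha^2S^2=\|x\|^2-\frac{\|x\|^4}{4S^2}.$$
Hence $\|x_t\|^{-2}\ge\|x_{t-1}\|^{-2}+1/(4S^2)$. At the first good index, $\|x_t\|^{-2}\ge1/S^2$. Together these give $\|x_T\|^{-2}\ge T/(8S^2)$. ∎

*Proof of Theorem 8.* Sum Lemma 10 over $t$, and use $F(w_0)=\omega$, $F(w_T)\ge0$ and $\Delta\le4\rho\sqrt T$. Lemma 11 then gives
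$$\mathbb E\|x_T\|\le\frac{6\omega}{\rho T^{3/2}}+48D\sqrt{V/M}.\tag{11}$$
Here $V=Q^{1/16}$ and $M\ge Q/(6\sqrt T)\ge Q^{7/8}/6$. Thus
$$V/M\le6T^{-3}Q^{-1/16}\le\frac{96}{T^3\ln Q}.$$
By Lemma 9,
$$\mathbb E\|x_T\|\le\frac{48\omega+480D}{T^{3/2}\sqrt{\ln Q}}\le\frac{528\,D\sqrt\Lambda}{T^{3/2}\sqrt{\ln Q}}.$$
Since $\ln(2QT)\le2\ln Q$, this is the second term in $R$, up to a constant. Run Algorithm 1 or FW according to which term is smaller. ∎

## 5 Other settings

### 5.1 An estimated expert

Suppose that Algorithm 1 is given an estimate $\hat\Phi_E\in[0,1/(1-\gamma)]^k$ with $\|\hat\Phi_E-\Phi_E\|\le\epsilon_0$. The estimate may lie outside $\mathcal K$. The only step of the proof that changes is $F(w_T)\ge0$. Since $\|w_T\|\le T\Delta$, it becomes
$$F(w_T)\ge f(w_T)\ge-\epsilon_0\|w_T\|\ge-4\epsilon_0\rho T^{3/2}.$$
This adds $24\epsilon_0$ to (11). The bound on the distance to the true $\Phi_E$ therefore grows by $25\epsilon_0$.

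### 5.2 Rewards in the simplex

Syed and Schapire (2008) measure the largest loss $w\cdot(\Phi_E-\Phi(\psi))$ over $w$ in the simplex. Give the MDP of Theorem 4 the $2k$ features $(\phi,\mathbf 1-\phi)$. A planning call on $(w,w')$ is then a call on $w-w'$ in the original MDP, and the largest loss is the $\ell_\infty$ error in the original features. Since $\|x\|_\infty\ge\|x\|/\sqrt k$, this loss is at least $cR(T,Q)/(1-\gamma)$ with probability at least $9/10$.

### 5.3 Parallel optimization on the $\ell_1$ ball

Consider the model of Diakonikolas and Guzmán (2019). An algorithm minimizes a convex function, 1-Lipschitz in $\ell_1$, over the $\ell_1$ unit ball of $\mathbb R^k$. In each round it queries $Q$ points of the ball. The oracle is *local*: its answer depends only on the function near the queried point.

**Theorem 12.** *Let $k\ge CT^4\ln(2QT)$. For every randomized algorithm with $T$ rounds there is such a function on which, with probability at least $9/10$, the output is at least $1/(12\sqrt T)$ above the minimum.*

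*Proof.* Keep $L$ as in Section 3.2, and take $r=\lceil336^2T^3L\rceil$ and $\delta=2\sqrt{L/r}$. For independent uniform sign vectors $v_1,\dots,v_{T+1}$, let
$$f(w)=\max_{i\le T+1}\big(G(v_i,w)-3i\delta\big).$$
This function is convex and 1-Lipschitz in $\ell_1$.

On the ball, $N(w)\le1$. If (4) holds at $w$ for all $v_i$ with $i\ge t$, then the terms with $i>t$ are strictly below term $t$ near $w$. Treat the output as a query in round $T+1$, and repeat the argument of Lemma 7, answering round $t$ with the maximum of the first $t$ terms. There are at most $QT(T+1)/2+QT+1\le3QT^2$ pairs of a query and a vector to consider. So, except with probability $12QT^2e^{-L}=3/40$, the output satisfies
$$f(w)\ge\bar G(w)-\delta-3(T+1)\delta\ge-7T\delta\ge-\frac1{24\sqrt T}.$$

By Lemma 3, except with probability $1/40$, there is a $u$ with $v_i\cdot u=-1/(2\sqrt T)$ for all $i$ and $\|u\|\le1/\sqrt k$. It lies in the $\ell_1$ ball. The assumption on $k$ gives $k\ge48^2rT$, so (3) yields
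$$f(u)\le-\frac1{6\sqrt T}+2\sqrt{\frac rk}\le-\frac1{8\sqrt T}.$$
The gap is at least $1/(12\sqrt T)$. Averaging over the $v_i$ gives a fixed function. ∎

## 6 Discussion

We determined the error of AL with a black-box planner as a function of the number of rounds, the number of calls per round, the number of actions and the discount. When there are many features, the FW bound of Zahavy et al. (2020) is optimal up to a constant for the first $\sqrt{\Lambda/\ln(2QT)}$ iterations, even against algorithms that make $Q$ calls in each. After that, smoothing does give a faster rate, as they anticipated, and $T^{-3/2}$ is the best possible. The geometric quantity that governs this rate is the Gaussian width, which is bounded in terms of $k$, $A$ and $\gamma$.

The lower bound concerns algorithms that use the MDP only through the planner. It does not cover linear programs over occupancy measures or entropy-regularized planners. It also needs $k\gtrsim T^3\ln(2QT)$. Some condition of this kind is necessary, because cutting-plane methods converge geometrically once $T$ is much larger than $k$. Our rate has the form that Bubeck et al. (2019) conjectured for parallel convex optimization, with $\Lambda$ in place of the dimension. It does not decide their conjecture, since in the $T^{-3/2}$ regime our dimension is much larger than $\Lambda$.

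We leave two questions open: the optimal number of rounds when there are fewer features, and the exact trade-off between $T$ and $Q$ when $Q$ is a small power of $T$.
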